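# Artificial resources and the strength of the partial path relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial path relaxation of a path programming problem, partial paths that meet at a vertex need to agree on their resources only on average. Redundant resources can therefore strengthen the relaxation without changing the problem. We ask how many are needed. Consider an acyclic multigraph with $n$ vertices, a fixed number $r$ of classical resources, and partial paths of roughly length $k\le n/2$. We add all monomials in the resources up to degree $O(\varepsilon^{-1}\log(n/k))$. Every fractional solution then decomposes into full paths which, apart from a total weight of $k/n$, respect all resource windows up to $\varepsilon$ times the largest window width. This takes $O((\varepsilon^{-1}\log(n/k))^r)$ artificial resources. For large $n/k$ and $(n/k)^{-1/(64r)}\le\varepsilon\le1/16$, this order is optimal among all artificial resources that are functions of the vertex and the current resource vector and are chosen before the costs are known. In contrast, dividing the windows into buckets in advance requires $\Omega(n/\varepsilon)$ buckets already for $r=k=1$. For capacitated vehicle routing with symmetric metric costs, a number of monomials independent of the instance gives a fraction $1-\eta$ of the bound obtained from walks with load at most $1+2\varepsilon$ times the capacity.

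**Keywords:** Path programming, Partial path relaxation, Resource constraints, Moment relaxation, Lower bounds

## 1 Introduction

Many routing and scheduling problems ask for a cheapest collection of resource-feasible paths in a graph. Dollevoet, Pecin and Spliet [8] call these path programming (PP) problems. The formulation with one variable per path, F-PP, has a strong linear programming (LP) bound, but its pricing problem is a shortest path problem with resource constraints (SPPRC). Building on the $p$-step formulation [7], they introduce the partial path relaxation, in which the variables represent pieces of paths and the master problem links the pieces. They identify two ways in which this weakens the bound: resources are averaged where pieces meet, and pieces can combine into cycles. This paper concerns the first, which is the only one in an acyclic graph.

For example, suppose that half a vehicle arrives at a vertex empty and half a vehicle arrives full. The relaxation lets one half-full vehicle depart. If the square of the load is declared to be a second resource, this is no longer possible. The new resource has no effect on F-PP, and the generalized resource extension functions of [8] allow it. Hence, the strength of a partial path relaxation depends on how the resources are described, and not only on the choice of partial paths. In [8], an artificial resource is suggested only as a way to eliminate subtours. We ask *how many artificial resources are needed to undo the effect of averaging, and which ones should be used*.

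The established way to retain resource information in an LP is to divide each resource window into buckets and to conserve flow per bucket. Time bucket formulations [4] and partially time-expanded networks [2] are based on this idea, which amounts to using indicator functions as artificial resources. Rounding errors accumulate along a path, so the standard analysis, as in [10], requires of the order of $n/\varepsilon$ buckets per resource for a relative error $\varepsilon$. In practice, buckets are therefore refined adaptively, most recently in [18, 19], where finite convergence is proved. For shortest paths with budgets on nonnegative totals, Ashvinkumar [1] recently obtained a near-linear time approximation algorithm from a dynamic program with probabilistic transitions. Our setting differs in that every vertex has its own window.

We obtain the following results. Let $r$ be the number of resources, considered fixed, and let $L=n/k$ for partial paths of roughly length $k$. We measure $\varepsilon$ relative to the largest window width, not to the planning horizon.

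1. Monomials up to degree $O(\varepsilon^{-1}\log(2L/\eta))$ suffice. In an acyclic graph, every fractional solution decomposes into full paths, and those that miss a window by more than $\varepsilon$ have total weight at most $\eta$. A version in terms of LP bounds holds for all graphs (Proposition 1).
2. For classical resources, an explicit LP with $O((\varepsilon^{-2}\log(2L/\eta))^{2r})$ variables per partial path has the same guarantee with $2\varepsilon$ in place of $\varepsilon$ (Proposition 2).
3. No other functions of the vertex and the resource vector do better, if they are chosen before the costs. For large $L$ and $L^{-1/(64r)}\le\varepsilon\le1/16$, the number needed on acyclic multigraphs is $\Theta((\varepsilon^{-1}\log L)^r)$ (Proposition 4 and Corollary 1). Buckets fixed in advance need $\Omega(n/\varepsilon)$ already for $r=k=1$ (Proposition 3).
4. For the capacitated vehicle routing problem (CVRP) with symmetric metric costs, the dependence on $n$ disappears if we compare with the bound obtained from walks (Proposition 5).

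Conserving finitely many functions of a state is not a new idea. It is the dual of the LP approach to approximate dynamic programming [5, 17], and with monomials it underlies the moment relaxations of optimal control [13]. First moments are also conserved in the formulation for graphs of convex sets in [15]. Convergence rates for moment relaxations of continuous-time control problems are known under regularity conditions [11, 16]. Our upper bound widens the constraints and then smooths a value function, which follows an idea of Krylov [12]. To our knowledge, the logarithmic bound for resource windows and the matching lower bound for arbitrary functions are new.

In Section 2, we define artificial resources. We analyze monomials in Section 3 and prove the lower bounds in Section 4. Sections 5 and 6 treat the two applications of [8], crew scheduling and vehicle routing. Section 7 concludes.

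## 2 Partial path relaxations with artificial resources

We describe the resources in Section 2.1, the relaxation in Section 2.2, and the bound with which we compare it in Section 2.3.

### 2.1 Additive resources

Let $G=(V,A)$ be a directed multigraph with $V=\{s,t\}\cup V'$ and $n=|V'|$. No arc enters the source $s$ or leaves the sink $t$. There are $r\ge1$ resources. Every vertex $v$ has a compact *window* $S^v\subseteq\mathbb R^r$, and every arc $a$ has a closed set $D^a\subseteq\mathbb R^r$. The resource extension function of an arc $a$ with head $v$ is
$$F^a(y)=(y+D^a)\cap S^v.$$
All results concern resources of this form, which we call *additive*. The resources are *classical*, as in [8], if the windows are boxes and $D^a=\delta^a+\mathbb R^r_{\ge0}$. We then call $\delta^a$ the *consumption* of $a$. Load without waiting, and resources that are reset on certain arcs, are additive as well.

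We scale the resources so that every window is contained in a cube of side 1. Different windows may be arbitrarily far apart. The *widened window* of $v$ is $S^v_\varepsilon=S^v+[-\varepsilon,\varepsilon]^r$. A walk is *$\varepsilon$-feasible* if each of its positions can be given a resource vector in the corresponding widened window, such that the difference along each arc $a$ lies in $D^a$.

### 2.2 Artificial resources

Let $\Pi$ be a set of partial paths, each with at least one arc, such that every $0$-feasible $s,t$-path is a concatenation of members of $\Pi$. One example is the set of partial paths of *roughly length $k$*, for $k\le n$: those with exactly $k$ arcs, and those with at most $k$ arcs that end at $t$. Every $P\in\Pi$ has a cost $c_P$ and a column $\alpha_P$ of master coefficients. These add up under concatenation and do not depend on the resource vectors.

A *partial resource path* $p$ is a member of $\Pi$ together with feasible resource vectors. We denote its first vector by $y_p$ and its last by $y'_p$. It has a variable $x_p$, and $X_P$ denotes the sum of $x_p$ over all $p$ with underlying path $P$.

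A family of *artificial resources* is a family $\Phi=(\Phi_v)_{v\in V'}$, where $\Phi_v$ is a finite set of arbitrary real functions on $S^v$. Its *size* is $\max_v|\Phi_v|$. At $v$, we append the values $\varphi(y)$, $\varphi\in\Phi_v$, to the resource vector $y$. This gives a generalized SPPRC in the sense of [8] with the same feasible paths. Its partial path relaxation is

$$z(\Phi)=\inf\ \sum_{P\in\Pi}c_PX_P \tag{1}$$

$$\sum_{P\in\Pi}\alpha_PX_P\le b \tag{2}$$

$$\sum_{p\text{ ends at }v}\varphi(y'_p)\,x_p=\sum_{p\text{ starts at }v}\varphi(y_p)\,x_p\qquad\forall v\in V',\ \forall\varphi\in\{1,y_1,\dots,y_r\}\cup\Phi_v \tag{3}$$

$$x\ge0\text{ with finite support}. \tag{4}$$

For empty $\Phi$, this is the relaxation of [8]. We leave out the subtour elimination constraints, which are not needed if $G$ is acyclic or a resource is monotonic.

As in every PP problem, (2) includes the *visiting constraints*: for each $v\in V'$, the partial paths that contain $v$ other than as first vertex have total weight at most 1. Hence the partial paths that end in $V'$ have total weight at most
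$$L=\begin{cases}n/k&\text{for partial paths of roughly length }k,\\ n&\text{otherwise.}\end{cases}$$

Let $\mathcal M_d$ be the family that has, at every vertex, all monomials in $y$ of total degree between 2 and $d$. Its size is less than $\binom{d+r}{r}$. We call (1)–(4) with $\Phi=\mathcal M_d$ the *moment relaxation of degree $d$*.

### 2.3 The path bound

A *chain* is a walk that is given as a concatenation of members of $\Pi$. Let $z^*_\varepsilon$ be the value of the LP with objective (1) and constraints (2) that has one nonnegative variable for every $\varepsilon$-feasible $s,t$-chain. Cutting chains into their pieces shows that
$$z(\Phi)\le z_0^*\le z(\text{F-PP})\qquad\text{for every }\Phi,$$
where $z(\text{F-PP})$ is the LP bound of F-PP. If $G$ is acyclic, every chain is a path and $z^*_0=z(\text{F-PP})$. In general, the first inequality accounts for averaging and the second for cycles.

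The simplest PP problem is the *single path problem*. Here $G$ is acyclic, the costs are nonnegative arc costs, and the only requirement besides the visiting constraints is that exactly one $s,t$-path is selected. In this case, $z^*_\varepsilon$ is the least cost of an $\varepsilon$-feasible $s,t$-chain.

## 3 The moment relaxation

We construct a polynomial kernel in Section 3.1 and use it in Section 3.2 to bound the moment relaxation. In Section 3.3, we reduce the number of variables to a small finite number per partial path.

### 3.1 A polynomial kernel

We use an algebraic form of the generalized Jackson kernel, see [6].

**Lemma 1.** *Let $0<\varepsilon\le1$ and let $m$ be a positive integer. There is a nonnegative polynomial $\kappa$ of degree at most $12m/\varepsilon$ such that $\int_{-\varepsilon}^{\varepsilon}\kappa=1$ and*
$$\kappa(\xi)\le4^{1-m}\varepsilon/\xi^2\qquad\text{for }\varepsilon\le|\xi|\le2.$$
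*In particular, the integral of $\kappa$ over $\varepsilon\le|\xi|\le2$ is at most $8\cdot4^{-m}$.*

*Proof.* Let $\beta$ be the least odd integer with $\beta\ge5/\varepsilon$. Then $\beta-1\le6/\varepsilon$ and $\beta\le7/\varepsilon$. As $\beta$ is odd, there is a polynomial $u$ of degree $\beta-1$ with
$$u(2\sin\omega)=\frac{\sin\beta\omega}{\beta\sin\omega}.$$
For $0<|\xi|\le2$ we have $|u(\xi)|\le2/(\beta|\xi|)$. For $|\xi|\le1/\beta$, the angle $\omega=\arcsin(\xi/2)$ satisfies $|\beta\omega|\le\pi/4$, so $u(\xi)\ge\sin(\beta\omega)/(\beta\omega)\ge0.9$. Therefore $\int_{-\varepsilon}^\varepsilon u^{2m}\ge(2/\beta)\,0.9^{2m}$. Let $\kappa$ be $u^{2m}$ divided by this integral. For $\varepsilon\le|\xi|\le2$,
$$\kappa(\xi)\le\frac\beta2\left(\frac{2}{0.9\,\beta|\xi|}\right)^{2m}\le\frac4\varepsilon\left(\frac{\varepsilon}{2|\xi|}\right)^{2m}\le\frac{4^{1-m}\varepsilon}{\xi^2}.\qquad\square$$

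### 3.2 Strength of the moment relaxation

For $0<\varepsilon\le1/2$ and $0<\eta\le1$, define
$$m=\lceil\log_4(32rL/\eta)\rceil,\qquad d(\varepsilon,\eta)=\lceil12rm/\varepsilon\rceil. \tag{5}$$

Translating all resource vectors of a partial resource path by the same small vector keeps it $\varepsilon$-feasible. We average over such translations, using the same kernel for every partial path. As a result, the violation of the windows does not accumulate along a chain. Only the tail of the kernel accumulates, and it is exponentially small.

**Lemma 2.** *Let $d\ge d(\varepsilon,\eta)$ and $\Gamma\ge0$. Give each $P\in\Pi$ a length $\ell_P\in\mathbb R$. Suppose that every $\varepsilon$-feasible chain has length at least $-\Gamma$, and that every $\varepsilon$-feasible $s,t$-chain has nonnegative length. Then every feasible solution of the moment relaxation of degree $d$ satisfies*
$$\sum_{P\in\Pi}\ell_PX_P\ge-\eta\Gamma.$$
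*This remains true if the windows are only contained in cubes of side $3/2$.*

*Proof.* For $v\in V$ and $y\in S^v_\varepsilon$, consider the $\varepsilon$-feasible chains that can end at $v$ with resource vector $y$, including the chain without arcs. Charge each chain its length, plus $\Gamma$ if it does not start at $s$. Let $f_v(y)$ be the infimum of these charges. The assumptions give
$$|f_v|\le\Gamma,\qquad f_s=0,\qquad f_t\ge0.$$
There are countably many chains, and each has a compact set of possible last vectors. Hence $f_v$ is measurable.

Let $p$ be a partial resource path from $u$ to $v$ with underlying path $P$, and let $\xi\in[-\varepsilon,\varepsilon]^r$. Adding $\xi$ to all vectors of $p$ preserves their differences and keeps them in the widened windows. Hence
$$f_v(y'_p+\xi)-f_u(y_p+\xi)\le\ell_P. \tag{6}$$

Take $\kappa$ from Lemma 1 with $m$ as in (5), and let $K(\xi)=\prod_{i=1}^r\kappa(\xi_i)$. For $y\in S^v$, define
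$$\bar f_v(y)=\int_{[-\varepsilon,\varepsilon]^r}f_v(y+\xi)K(\xi)\,d\xi,\qquad g_v(y)=\int_{S^v_\varepsilon}f_v(w)K(w-y)\,dw.$$
Since $K$ is a probability density on $[-\varepsilon,\varepsilon]^r$, (6) implies
$$\bar f_v(y'_p)-\bar f_u(y_p)\le\ell_P. \tag{7}$$
The function $g_v$ is a polynomial of total degree at most $d$. Moreover,
$$y+[-\varepsilon,\varepsilon]^r\subseteq S^v_\varepsilon\subseteq y+[-2,2]^r\qquad\text{for }y\in S^v,$$
also for cubes of side $3/2$. As $8r4^{-m}\le1$, Lemma 1 gives
$$|g_v(y)-\bar f_v(y)|\le\Gamma\left((1+8\cdot4^{-m})^r-1\right)\le16r4^{-m}\Gamma. \tag{8}$$

Multiply (7) by $x_p$, sum over $p$, and group the left-hand side by vertex. The terms at $s$ vanish and those at $t$ are nonnegative. By (3), the terms at $v\in V'$ would cancel if $\bar f_v$ were replaced by $g_v$. The terms at vertices of $V'$ have total weight at most $2L$. By (8), we obtain
$$\sum_P\ell_PX_P\ge-32r4^{-m}L\Gamma\ge-\eta\Gamma.\qquad\square$$

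**Proposition 1.** *Let $0<\varepsilon\le1/2$, $0<\eta\le1$ and $d\ge d(\varepsilon,\eta)$. The following hold for every $\Pi$.*

1. *Let $\pi\ge0$ be an optimal dual solution of the LP that defines $z^*_\varepsilon$, with value $-\pi^Tb=z^*_\varepsilon$. Suppose that every $\varepsilon$-feasible chain has reduced cost at least $-\Gamma$, where $\Gamma\ge0$. Then $z(\mathcal M_d)\ge z^*_\varepsilon-\eta\Gamma$.*
2. *Let $G$ be acyclic. For every feasible solution of the moment relaxation, $X$ is a nonnegative combination of incidence vectors of $s,t$-chains, in which the chains that are not $\varepsilon$-feasible have total weight at most $\eta$.*
3. *For the single path problem, $z(\mathcal M_d)\ge(1-\eta)z^*_\varepsilon$.*

*Proof.* For the first statement, apply Lemma 2 to the reduced costs $\ell_P=c_P+\pi^T\alpha_P$. By (2),
$$\sum_Pc_PX_P\ge\sum_P\ell_PX_P-\pi^Tb\ge z^*_\varepsilon-\eta\Gamma.$$

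For the second, regard the members of $\Pi$ as the arcs of an acyclic multigraph. By (3) for $\varphi=1$, the vector $X$ is an $s,t$-flow in this graph, say of value $F$. Take a maximum fractional packing of $\varepsilon$-feasible $s,t$-chains within the capacities $X$. By LP duality, its weight equals $\sum_Pw_PX_P$ for some $w\ge0$ that gives each such chain length at least 1.

Let $\ell_P=w_P-1$ if $P$ ends at $t$, and $\ell_P=w_P$ otherwise. Lemma 2 applies with $\Gamma=1$ and shows that the packing has weight at least $F-\eta$. What remains of $X$ is an acyclic flow of value at most $\eta$, which decomposes into $s,t$-chains of that total weight.

The third statement follows from the second, because $F=1$ and the costs are nonnegative. $\square$

### 3.3 An explicit linear program

For classical resources, it is shown in [8] that $2^r$ variables per partial path suffice. That argument takes convex combinations of resource vectors, which do not preserve higher moments. We use a random rounding instead, which changes the moments in the same way on both sides of (3). The identity behind it is known from dithered quantization [9], and we include a proof.

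**Lemma 3.** *Let $U$ be a sum of $d\ge1$ independent uniform variables on $[0,1]$, and let $U'$ be one more independent uniform variable on $[0,1]$. For every polynomial $g$ of degree at most $d$ and every $w\in\mathbb R$,*
$$\mathbb E\,g(\lfloor w+U\rfloor)=\mathbb E\,g(w+U-U').$$

*Proof.* Let $\mathcal E_j$ consist of the functions $\sum_{0\le i<j}w^i\psi_i(w)$, where each $\psi_i$ is bounded, measurable, 1-periodic and of mean zero. In particular, $\mathcal E_0=\{0\}$.

Write $g(w-u)=\sum_{i\le d}w^i\gamma_i(u)$, and note that $\gamma_d$ is constant. Taking $u=w-\lfloor w\rfloor$ shows that the function $g(\lfloor w\rfloor)-\mathbb E\,g(w-U')$ belongs to $\mathcal E_d$.

A periodic function of mean zero has a periodic antiderivative of mean zero. By repeated integration by parts, every $f\in\mathcal E_j$ thus has an antiderivative $\tilde f\in\mathcal E_j$. Its average $\int_0^1f(w+u)\,du=\tilde f(w+1)-\tilde f(w)$ belongs to $\mathcal E_{j-1}$. Averaging $d$ times proves the claim. $\square$

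**Proposition 2.** *Let the resources be classical, and let $0<\varepsilon\le1/4$, $0<\eta\le1$ and $d=d(\varepsilon,\eta)$. There is an explicit LP with objective (1), constraints (2), at most $n\binom{d+r}{r}$ further equations and at most $|\Pi|(2d/\varepsilon)^{2r}$ nonnegative variables, whose value is at most $z(\mathcal M_d)$. The three statements of Proposition 1 hold for this LP with $2\varepsilon$ in place of $\varepsilon$.*

*Proof.* Let $h=\varepsilon/d$. For $P\in\Pi$, let $\Delta_i$ be the total consumption of its first $i$ arcs. Vectors $y^0,y^1,\dots$ are feasible for $P$ exactly if they lie in their windows and $y^i-\Delta_i$ is componentwise nondecreasing in $i$. We say that they are *on the grid* if $y^i-\Delta_i\in h\mathbb Z^r$ for all $i$.

Take the moment relaxation of degree $d$ of the instance with windows $S^v_\varepsilon$. Keep only the partial resource paths on the grid, and identify those with the same path, first vector and last vector. There are at most $(3/(2h)+1)^r\le(2d/\varepsilon)^r$ choices for each of these two vectors. To check whether a choice is possible, traverse $P$ and take the least admissible grid vector at each intermediate vertex.

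The windows $S^v_\varepsilon$ lie in cubes of side $3/2$, so Lemma 2 and the proof of Proposition 1 apply to this instance. Widening its windows by $\varepsilon$ gives $S^v_{2\varepsilon}$. This proves the last claim.

It remains to show that the value is at most $z(\mathcal M_d)$. Let $x$ be feasible for the original moment relaxation. Let $U$ and $U'$ be random vectors with independent coordinates, distributed as in Lemma 3. Replace the vectors $y^i$ of each $p$ by
$$\hat y^i=\Delta_i+h\left\lfloor\frac{y^i-\Delta_i}{h}+U\right\rfloor,$$
and divide the weight $x_p$ over the finitely many outcomes according to their probabilities. The rounding is monotone in $y^i-\Delta_i$, and $\|\hat y^i-y^i\|_\infty\le dh=\varepsilon$. Hence every outcome is a variable of the new LP. The vector $X$ does not change.

Let $g$ be a polynomial of total degree at most $d$. Applying Lemma 3 in each coordinate gives
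$$\mathbb E\,g(\hat y^i)=\tilde g(y^i),\qquad\text{where }\tilde g(y)=\mathbb E\,g\big(y+h(U-U')\big).$$
The polynomial $\tilde g$ has total degree at most $d$ and does not depend on $p$ or $i$. So (3) for $x$ and $\tilde g$ implies (3) for the rounded solution and $g$. $\square$

The proof is the same if, on some arcs, a resource does not allow waiting or is reset. For fixed $r$, $\varepsilon$ and $\eta$, the choice $\Pi=A$ gives an LP with $O(|A|\log^{2r}n)$ variables.

## 4 Lower bounds on the number of artificial resources

In Section 4.1, we show that buckets cannot match the monomials. In Sections 4.2 and 4.3, we show that no family of functions can improve on them by more than a constant factor.

The family $\Phi$ may depend on the graph, the windows and the consumptions, but not on the costs. Without this restriction the question is trivial. Indeed, in an acyclic graph, take the functions $f_v$ from the proof of Lemma 2, with $\varepsilon=0$ and optimal reduced costs as lengths. By (6), the choice $\Phi_v=\{f_v\}$ gives $z(\Phi)=z^*_0$. This choice presupposes an optimal dual solution of F-PP, much like the dual-guided aggregation of [19] uses optimal potentials.

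We describe our instances in unscaled units and with consumptions of both signs. They can be made monotonic as follows. Take a topological numbering $\nu$ and a large constant $\lambda$. Add $\lambda\nu(v)$ to every coordinate of the window of $v$, and add $\lambda(\nu(v)-\nu(u))$ to every coordinate of the consumption of an arc from $u$ to $v$. All consumptions become positive. As this only translates the resource vectors at each vertex, nothing else is affected. The lower bounds therefore hold for ordinary time windows with positive travel times.

### 4.1 Buckets

For $r=1$, a *bucket family* partitions each window into intervals, and $\Phi_v$ consists of their indicator functions.

**Proposition 3.** *Let $n\ge3$ and $0<\varepsilon\le1/16$. There is an acyclic multigraph with $|V'|=n$ and one classical resource such that the following holds for $\Pi=A$. For every bucket family of size at most $\lfloor(n-2)/(16\varepsilon)\rfloor$, there are arc costs in $\{0,1\}$ for which the single path problem has $z^*_\varepsilon=1$ and $z(\Phi)\le1/2$.*

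*Proof.* Let $M=n-2$ and $N=\lfloor M/(16\varepsilon)\rfloor\ge M$, and let $V'=\{v_1,\dots,v_M,v^-,v^+\}$. The window is $\{0\}$ at $s$, $\{-M\}$ at $v^-$, $\{M\}$ at $v^+$, and $[-2N,2N]$ elsewhere. In these units, widening by $\varepsilon$ means widening by $4N\varepsilon\le M/4$.

A *bundle* consists of parallel arcs, one for each integer consumption in $[-2N,2N]$. Bundles join consecutive vertices of $s,v_1,\dots,v_M$, and join $v_M$ to $v^-$ and to $v^+$. Arcs with zero consumption join $v^-$ and $v^+$ to $t$.

For each $i$, choose an integer $\theta_i\in[-N,N]$ such that $\theta_i+i-1$ and $\theta_i+i$ share a bucket at $v_i$, and so do $\theta_i-i+1$ and $\theta_i-i$. This is possible, since the buckets separate at most $N-1$ pairs of consecutive integers and each pair excludes at most two values. Let $\theta_0=\theta_{M+1}=0$. Select the arc with consumption $\theta_i-\theta_{i-1}$ in the bundle into $v_i$, and the arc with consumption $\theta_{M+1}-\theta_M$ in both bundles out of $v_M$. The selected arcs and $(v^-,t)$ have cost 0, and all other arcs have cost 1.

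Send two half units along the selected arcs. The first arrives at $v_i$ with $\theta_i+i-1$, leaves with $\theta_i+i$, and finally visits $v^+$. The second arrives with $\theta_i-i+1$, leaves with $\theta_i-i$, and finally visits $v^-$. The buckets and the average resource are preserved at every vertex. Hence $z(\Phi)\le1/2$.

A path of cost 0 reaches $v^-$ with total consumption 0. Its resource there is at least $-M/4$, while the widened window ends at or below $-3M/4$. So it is not $\varepsilon$-feasible. The path along the selected arcs through $v^+$ is feasible and has cost 1. $\square$

### 4.2 Undetected perturbations

For arbitrary functions, there need not be two resource vectors with the same values. Instead, we use signed perturbations of a distribution of resource vectors that (3) does not detect. By applying such perturbations at different offsets, we can change the mass at one point and leave a neighborhood of that point unchanged.

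Write $B_j=\{-j,\dots,j\}^r$. For integers $1\le m\le N$, let
$$H=B_m,\qquad T=B_N,\qquad\Omega=B_{2N+m},\qquad\Lambda=|T|\,16^{mr}.$$

We identify finitely supported vectors on $\mathbb Z^r$ with Laurent polynomials in $r$ variables. The Mahler measure $\mathfrak M(f)$ is the geometric mean of $|f|$ over the unit torus, and it is multiplicative. We use three standard facts, see [14].

- We have $\mathfrak M(f)\le\|f\|_2$, by Jensen's inequality and Parseval's identity.
- $\mathfrak M(f)$ is at least the absolute value of the lexicographically leading coefficient of $f$. This follows from Jensen's formula, applied to one variable at a time.
- If $f$ is supported on $B_m$, then $\|f\|_1\le4^{mr}\,\mathfrak M(f)$. This is Mahler's inequality for degree $2m$ in each variable.

**Lemma 4.** *Let $E$ be a linear space of real functions on $B_{4N}$ of dimension at most $|T|/2$. There are vectors $u_\theta\in\mathbb R^\Omega$, for $\theta\in T$, with $\|u_\theta\|_2\le\Lambda$ and*
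$$\sum_{y\in\Omega}u_\theta(y)\,\varphi(y+\theta)=0\qquad\forall\theta\in T,\ \forall\varphi\in E, \tag{9}$$
$$\frac1{|T|}\sum_{\theta\in T}u_\theta(y)=\mathbb 1[y=0]\qquad\forall y\in H. \tag{10}$$

*Proof.* Let $I=B_{N+m}$. Let $E^\perp\subseteq\mathbb R^I$ be the orthogonal complement of the restrictions to $I$ of the functions in $E$, and let $\mathcal Q$ be the orthogonal projection onto $E^\perp$. Define
$$\mathcal A:(E^\perp)^T\to\mathbb R^H,\qquad(\mathcal Aw)(y)=\sum_{\theta\in T}w_\theta(y+\theta).$$
For $h\in\mathbb R^H$, let $h_\theta\in\mathbb R^I$ be the translate of $h$ by $\theta$, and let $Y$ be the matrix with columns $h_\theta$, $\theta\in T$. The adjoint of $\mathcal A$ is given by $\mathcal A^*h=(\mathcal Qh_\theta)_{\theta\in T}$. So $\|\mathcal A^*h\|_2$ is the Frobenius norm of $\mathcal QY$.

Suppose that $\|h\|_1=1$, and let $s_1\ge\dots\ge s_{|T|}$ be the singular values of $Y$. As $Y$ acts by convolution with $h$, we have $s_1\le1$. Order $T$ lexicographically. The distance from $h_\theta$ to the span of the earlier columns equals $\|fh\|_2$ for a Laurent polynomial $f$ with leading coefficient 1. Hence this distance is at least
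$$\mathfrak M(fh)=\mathfrak M(f)\,\mathfrak M(h)\ge4^{-mr}.$$
The product of these distances equals $\sqrt{\det Y^TY}=\prod_is_i$. With $D=\dim E\le|T|/2$, it follows that
$$s_{D+1}^{|T|/2}\ge\prod_{i>D}s_i\ge\prod_is_i\ge4^{-mr|T|},$$
and thus $s_{D+1}\ge16^{-mr}$. The matrix $Y-\mathcal QY$ has rank at most $D$, so $\mathcal QY$ has norm at least $s_{D+1}$. We conclude that
$$\|\mathcal A^*h\|_2\ge16^{-mr}\|h\|_1\ge16^{-mr}\|h\|_2\qquad\forall h\in\mathbb R^H.$$

Consequently, $\mathcal A$ is surjective and every unit vector has a preimage of norm at most $16^{mr}$. Let $w$ be such a preimage of $\mathbb 1[y=0]$. Set $u_\theta(y)=|T|\,w_\theta(y+\theta)$ for $y\in I-\theta\subseteq\Omega$, and $u_\theta(y)=0$ otherwise. $\square$

Equation (10) concerns an average over all offsets, while we will use a single offset at each vertex. The following well-known observation lets us choose the offsets so that their effects stay close to the average.

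**Lemma 5.** *Let $Z_1,\dots,Z_M$ be finite families of vectors of Euclidean norm at most $\rho$, each family with mean zero. One can choose $z_i\in Z_i$ such that $\|z_1+\dots+z_i\|_2\le\rho\sqrt M$ for all $i$.*

*Proof.* Choose $z_i$ to have a nonpositive inner product with $z_1+\dots+z_{i-1}$. The squared norm of the sum then grows by at most $\rho^2$ in each step. $\square$

### 4.3 Arbitrary artificial resources

**Proposition 4.** *For every $r\ge1$ there is an $L_0$ with the following property. Let $L=n/k\ge L_0$ and $L^{-1/(64r)}\le\varepsilon\le1/16$. There is an acyclic multigraph with $|V'|=n$ and $r$ classical resources such that, for partial paths of roughly length $k$ and every family $\Phi$ of size at most*
$$\frac14\left(\frac{\log_2L}{4096\,r\varepsilon}\right)^r,$$
*there are arc costs in $\{0,1\}$ for which the single path problem has $z^*_\varepsilon=z^*_0=1$ and $z(\Phi)\le L^{-1/8}$.*

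In the instance below, a path of cost 0 would have to start near the resource vector 0, pass a checkpoint away from 0, and end near 0, all without net consumption. No path can do this. A fractional solution, however, can dissolve flow at 0 into a small reservoir, take the reservoir through the checkpoints, and recover the flow at 0 later.

*Proof.* Let
$$m=\left\lfloor\frac{\log_2L}{128r}\right\rfloor,\qquad N=\left\lfloor\frac m{16\varepsilon}\right\rfloor\ge m,\qquad M=\left\lfloor\sqrt{L/3}\right\rfloor,$$
and define $H$, $T$, $\Omega$ and $\Lambda$ as in Section 4.2. For large $L$,
$$2N+1\ge\frac m{16\varepsilon}\ge\frac{\log_2L}{4096\,r\varepsilon}\qquad\text{and}\qquad r+1\le\frac{|T|}4.$$
So at every vertex, the functions in (3) span a space of dimension at most $|T|/2$. Furthermore, $|T|\le|\Omega|\le(7N)^r\le(m/\varepsilon)^r$ and $16^{mr}\le L^{1/32}$. Hence
$$|\Omega|\Lambda\le m^{2r}L^{1/16}. \tag{11}$$

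*The graph.* There are $M$ blocks. Block $j$ has vertices $v_{j,0},\dots,v_{j,M+1}$, an *entry gate* and an *exit gate*. Between two consecutive blocks there are $2r$ *checkpoints*. The gates have window $\{0\}$. The checkpoints have the windows
$$\{y\in[-4N,4N]^r:\pm y_i\ge m+1\},$$
one for each sign and each coordinate $i$. All other vertices have window $[-4N,4N]^r$. In these units, widening by $\varepsilon$ means widening by $8N\varepsilon\le m/2$.

For $0\le i\le M$, a bundle of parallel arcs joins $v_{j,i}$ to $v_{j,i+1}$, with one arc for every consumption in $B_{2N}$. The remaining arcs have zero consumption. They lead

- from $s$ to $v_{j,0}$, both directly and through the entry gate of block $j$,
- from $v_{j,M+1}$ to $t$, both directly and through the exit gate of block $j$,
- from $v_{j,M+1}$ to $v_{j+1,0}$ through each of the checkpoints, for $j<M$.

If $k>1$, we put a path through $k-1$ new vertices in front of every arc or bundle. The new vertices have window $[-4N,4N]^r$, and the new arcs have zero consumption and zero cost. Each original arc then corresponds to a member of $\Pi$, which we continue to call an arc. For large $L$, the number of vertices other than $s$ and $t$ is at most $kM(2M+6r+11)\le3kM^2\le n$. We add isolated vertices to reach $n$.

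*Offsets and signs.* Let $\Phi$ be given. At each $v_{j,i}$ with $1\le i\le M$, apply Lemma 4 to the span of the functions in (3). After subtracting their mean, the resulting vectors have norm at most $2\Lambda$. Applying Lemma 5 within each block gives an offset $\theta_{j,i}\in T$ and a corresponding vector $u_{j,i}$ for each of these vertices. By (10), the sums $U_{j,i}=u_{j,1}+\dots+u_{j,i}$ satisfy
$$\big|U_{j,i}(y)-i\,\mathbb 1[y=0]\big|\le2\Lambda\sqrt M\quad\forall y\in H,\qquad\|U_{j,i}\|_2\le\Lambda M. \tag{12}$$
Next, apply Lemma 5 to the pairs $\{U_{j,M},-U_{j,M}\}$. This gives signs $\sigma_j\in\{-1,1\}$ with
$$\Big\|\sum_{j'\le j}\sigma_{j'}U_{j',M}\Big\|_2\le\Lambda M^{3/2}\qquad\forall j. \tag{13}$$

*The costs.* Let $\theta_{j,0}=\theta_{j,M+1}=0$. In the bundle from $v_{j,i}$ to $v_{j,i+1}$, select the arc with consumption $\theta_{j,i+1}-\theta_{j,i}$. In block $j$, the entry gate is *open* if $\sigma_j=-1$, and the exit gate is open if $\sigma_j=1$. The selected arcs, the arcs at open gates and the arcs at checkpoints have cost 0. All other arcs have cost 1.

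A path of cost 0 starts through an open entry gate and ends through an open exit gate. No block has two open gates, so the path passes a checkpoint. The consumptions of the selected arcs of a block sum to zero. Hence the resource vectors at the entry gate, at this checkpoint and at the exit gate are componentwise nondecreasing in this order. If the path were $\varepsilon$-feasible, the first and last of these vectors would lie in $[-m/2,m/2]^r$, and therefore so would the second. This box does not meet the widened window of any checkpoint. So $z^*_\varepsilon\ge1$.

Conversely, use the selected arcs of block 1, its open gate, and the direct arc on the other side. This path has cost 1 and is feasible, with vector $\theta_{1,i}$ at $v_{1,i}$. Hence $z^*_\varepsilon=z^*_0=1$.

*The fractional solution.* Define $\mu_{j,0}\in\mathbb R^\Omega$ by
$$\mu_{j,0}(y)=\begin{cases}2\Lambda\sqrt M+M\,\mathbb 1[y=0,\ \sigma_j=-1]&\text{if }y\in H,\\[1mm]2\Lambda M^{3/2}+\sum_{j'<j}\sigma_{j'}U_{j',M}(y)&\text{if }y\notin H,\end{cases}$$
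and let $\mu_{j,i}=\mu_{j,0}+\sigma_jU_{j,i}$ for $1\le i\le M$. By (12) and (13), all these vectors are nonnegative. On $H$, we have
$$0\le\mu_{j,M}(y)-M\,\mathbb 1[y=0,\ \sigma_j=1]\le4\Lambda\sqrt M.$$
Outside $H$, we have $\mu_{j,M}=\mu_{j+1,0}$ for $j<M$, and $\mu_{M,M}\le3\Lambda M^{3/2}$.

On the selected arc from $v_{j,i}$ to $v_{j,i+1}$, and for each $y\in\Omega$, give weight $\mu_{j,i}(y)$ to the partial resource path with first vector $y+\theta_{j,i}$ and last vector $y+\theta_{j,i+1}$. These vectors lie in $B_{4N}$. For $1\le i\le M$, the outgoing minus the incoming weight at $v_{j,i}$ with vector $y+\theta_{j,i}$ is $\sigma_ju_{j,i}(y)$. So (3) holds at $v_{j,i}$ by (9).

We bring $\mu_{j,0}$ to $v_{j,0}$, and take $\mu_{j,M}$ away from $v_{j,M+1}$, without changing any resource vector. Weight $M$ with vector 0 passes through each open gate. Between blocks, the weight on a vector $y\notin H$ passes through a checkpoint whose window contains $y$. Everything else uses the direct arcs. Now (3) also holds at all remaining vertices, since the incoming and outgoing weights agree for every single resource vector.

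Only the direct arcs contribute to the cost, which is at most
$$M|H|\cdot6\Lambda\sqrt M+|\Omega|\cdot5\Lambda M^{3/2}\le11|\Omega|\Lambda M^{3/2}.$$
At least $M/2$ entry gates or at least $M/2$ exit gates are open, so the flow has value at least $M^2/2$. Scale it to value 1. As the graph is acyclic, the visiting constraints then hold. By (11), we obtain for large $L$ that
$$z(\Phi)\le\frac{22|\Omega|\Lambda}{\sqrt M}=O\big(m^{2r}L^{-3/16}\big)\le L^{-1/8}.\qquad\square$$

We can now answer the question of the introduction.

**Corollary 1.** *Fix $r\ge1$ and $0<\gamma<1$, and use partial paths of roughly length $k$. Let $\mathcal N(n,k,\varepsilon)$ be the least number such that every acyclic multigraph with $|V'|=n$ and $r$ classical resources has a family $\Phi$ of at most that size for which $z(\Phi)\ge\gamma z^*_\varepsilon$ in the single path problem, for all nonnegative arc costs. For sufficiently large $n/k$ and $(n/k)^{-1/(64r)}\le\varepsilon\le1/16$,*
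$$\mathcal N(n,k,\varepsilon)=\Theta\left(\left(\frac{\log(n/k)}{\varepsilon}\right)^r\right).$$

*Proof.* For the upper bound, use the third statement of Proposition 1 with $\eta=k/n$. For the lower bound, use Proposition 4. $\square$

Thus, a constant factor in the number of artificial resources moves the worst-case ratio $z(\Phi)/z^*_\varepsilon$ from at most $L^{-1/8}$ to at least $1-1/L$. Longer partial paths help little in this respect. For fixed $\varepsilon$, even $k=n^{0.99}$ reduces the required number only by a constant factor.

## 5 A crew scheduling application

In the crew scheduling problem of [8, Section 6], $n$ tasks are partitioned into duties. A duty has at most one break, and there are limits on its total work duration and on its length without a break. The pricing graph $(V,A)$ is acyclic and has three additive resources, one for each of these rules. It is shown in [8] that pricing is NP-hard, and that it becomes polynomial when duties are split at the break. No bound is given there on the resulting loss. With artificial resources, we obtain a polynomially solvable relaxation whose loss is bounded.

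Let $z_{\mathrm{duty}}(\lambda)$ be the LP bound of the set partitioning formulation on this graph when both time limits are multiplied by $\lambda$.

**Corollary 2.** *Let $n\ge2$ and $0<\varepsilon<1/4$. Suppose that the costs are nonnegative and that every task on its own forms a feasible duty of cost at most $c_{\max}$. There is an explicit LP with $O(|A|\varepsilon^{-12}\log^6n)$ nonnegative variables and $O(n\varepsilon^{-3}\log^3n)$ constraints whose value $\hat z$ satisfies*
$$z_{\mathrm{duty}}(1+4\varepsilon)-c_{\max}/n\le\hat z\le z_{\mathrm{duty}}(1).$$

*Proof.* Divide the two time resources by their limits. Apply Proposition 2 and the remark after it, with $\Pi=A$, $r=3$ and $\eta=1/n^2$. This gives the size and the upper bound.

Along a $2\varepsilon$-feasible path, each scaled resource stays in $[-2\varepsilon,1+2\varepsilon]$. Such a path respects the time limits multiplied by $1+4\varepsilon$, and it has at most one break because $1+4\varepsilon<2$. Decompose an optimal solution as in Proposition 1 and discard the paths that are not $2\varepsilon$-feasible. Each task loses coverage at most $\eta$. Restoring it with single-task duties costs at most $n\eta c_{\max}$. $\square$

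## 6 A vehicle routing application

The instances of Proposition 4 check the resources many times along a path. Vehicle load is subject only to one overall limit. For metric costs, this allows us to remove the dependence on $n$.

Consider the CVRP with capacity scaled to 1 and demands $0<q_v\le1$. The costs are symmetric and satisfy the triangle inequality, and $s$ and $t$ both represent the depot. Each customer is visited exactly once and the fleet is unlimited. The single resource is load, with $S^s=\{0\}$, $S^v=[0,1]$ for $v\ne s$, and $D^{(u,v)}=\{q_v\}$, where $q_t=0$.

Let $z_{\mathrm{walk}}(C)$ be the LP bound of the set partitioning formulation over all $s,t$-walks of load at most $C$, where repeated visits count repeatedly. These walks are the $q$-routes of [3], without cycle elimination. For $\Pi=A$, we have $z^*_0=z_{\mathrm{walk}}(1)$. The next result holds for every $\Pi$, including the $p$-steps and $q$-steps of [8].

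**Proposition 5.** *Let $0<\varepsilon\le1/2$ and $0<\eta\le1$. Let $m=\lceil\log_4(64/(\varepsilon\eta))\rceil$ and $d\ge12m/\varepsilon$. For every CVRP instance as above,*
$$z(\mathcal M_d)\ge(1-\eta)\,z_{\mathrm{walk}}(1+2\varepsilon).$$

*Proof.* Let $C=1+2\varepsilon\le2$, and let $\pi$ be an optimal dual solution for $z_{\mathrm{walk}}(C)$. Put $\pi_t=0$ and $\ell_{uv}=c_{uv}-\pi_v$. Then $\sum_{v\in V'}\pi_v=z_{\mathrm{walk}}(C)$, and every $s,t$-walk of load at most $C$ has nonnegative length. Let $\rho_v$ be the distance from $v$ to the depot. The route that visits only $v$ shows that $\pi_v\le2\rho_v$.

For $v\in V'$ and $w\in[0,C)$, let $\psi_v(w)$ be the minimum of $\rho_v$ and the lengths of all $s,v$-walks with load at most $w$. Let $\psi_s=0$. Appending $(v,t)$ to such a walk shows that $|\psi_v|\le\rho_v$.

Consider an arc $(u,v)$ with $v\in V'$. We have
$$\psi_v(w+q_v)-\psi_u(w)\le\ell_{uv}\qquad\text{if }0\le w<C-q_v. \tag{14}$$
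Indeed, if $\psi_u(w)$ is attained by a walk, extend that walk. If $\psi_u(w)=\rho_u$, use the arc $(s,v)$ and the inequality $\rho_v\le\rho_u+c_{uv}$. Moreover, for any numbers $a$ and $a'$ with $|a|\le\rho_u$ and $|a'|\le\rho_v$,
$$a'-a-\ell_{uv}\le\rho_v+(\rho_u-c_{uv})+\pi_v\le4\rho_v. \tag{15}$$
Let $\bar\psi_v$ be the mean of $\psi_v$ on $[0,C)$. Average $\psi_v((w+q_v)\bmod C)-\psi_u(w)$ over $w$, using (14) where it applies and (15) elsewhere. This gives
$$\bar\psi_v-\bar\psi_u\le\ell_{uv}+4\rho_vq_v. \tag{16}$$

Let $Z=[-\varepsilon,1+\varepsilon)$. Define $f_v(w)=\psi_v(w+\varepsilon)$ for $w\in Z$ and $f_v(w)=\bar\psi_v$ otherwise, and let $f_t=0$. Let $\xi$ be random on $[-2,2]$ with density proportional to the polynomial $\kappa$ of Lemma 1. For $y\in[0,1]$, put $g_v(y)=\mathbb E\,f_v(y+\xi)$. Then $g_s=g_t=0$. For $v\in V'$, the function $g_v-\bar\psi_v$ is a constant multiple of $\int_Z(f_v(w)-\bar\psi_v)\,\kappa(w-y)\,dw$. So $g_v$ is a polynomial of degree at most $d$.

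Let $y,\,y+q_v\in[0,1]$, and consider the excess $f_v(y+q_v+\xi)-f_u(y+\xi)-\ell_{uv}$. There are three cases.

- If both arguments lie in $Z$, the excess is nonpositive by (14).
- If exactly one lies in $Z$, the excess is at most $4\rho_v$ by (15). This happens on a set of measure at most $2q_v$ on which $|\xi|\ge\varepsilon$. Its probability is at most $8\cdot4^{-m}q_v/\varepsilon$.
- If neither lies in $Z$, the excess is at most $4\rho_vq_v$ by (16). This has probability at most $8\cdot4^{-m}$.

Taking expectations gives
$$g_v(y+q_v)-g_u(y)\le\ell_{uv}+\frac{64\cdot4^{-m}}{\varepsilon}\rho_vq_v\le\ell_{uv}+\eta\rho_vq_v.$$
For an arc $(u,t)$ the same inequality holds, because $-g_u\le\rho_u=\ell_{ut}$.

Sum these inequalities along each partial resource path, and weight them by a feasible solution $x$. The left-hand sides cancel by (3). Since the arcs into each customer have total weight 1, we find
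$$\sum_Pc_PX_P\ge z_{\mathrm{walk}}(C)-\eta\sum_{v\in V'}\rho_vq_v.$$
Finally, an $s,t$-walk costs at least twice the largest $\rho_v$ on it. If its load is at most 2, this is at least the sum of $\rho_vq_v$ over its visits. Hence $\sum_v\rho_vq_v\le z_{\mathrm{walk}}(C)$, which completes the proof. $\square$

## 7 Conclusions

Artificial resources offer a second way to strengthen a partial path relaxation, next to the choice of the partial paths. In the setting of Corollary 1, undoing the averaging of $r$ resources up to a tolerance $\varepsilon$ takes $\Theta((\varepsilon^{-1}\log(n/k))^r)$ of them. Monomials attain this order, and their dependence on $n$ is exponentially better than that of buckets fixed in advance.

Our results do not address the loss caused by cycles. The lower bound covers all functions of the vertex and the current resource vector, but not artificial resources that store other information about the path. Whether those can remove the logarithm remains open. Finally, the constants in our proofs are large, and we have not tested whether a few additional moments already pay off in a branch-and-price algorithm.
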